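# A Short Hardness Proof for Rooted Steiner Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheriyan, Laekhanukit, Naves and Vetta proved that the undirected rooted $k$-connectivity problem is hard to approximate within $O(k^\epsilon)$, for some constant $\epsilon>0$. We give a short proof of this theorem, assuming $\mathrm{P}\neq\mathrm{NP}$. The only outside result it uses is the standard hardness of label cover obtained by parallel repetition. Our reduction has no layers of padding, and its soundness is checked by inspecting three vertices. For label cover instances of maximum degree $\Delta$ with at most $R$ labels per vertex, it needs only $k=2(R+\Delta)$, in place of $O(\Delta^3R+\Delta^4)$. Combined with a theorem of Manurangsi, this also gives NP-hardness, under randomized reductions, within $\Omega(k^{1/4}/\sqrt{\log k})$ for every sufficiently large fixed $k$.

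## 1 Introduction

A basic task in network design is to connect a set of clients to one server, as cheaply as possible, so that each connection survives a few vertex failures. In the *undirected rooted $k$-connectivity* problem, the input is a graph with non-negative edge costs, a root $r$, a set of terminals $T$, and an integer $k$. We seek a cheapest subgraph that contains $k$ openly disjoint $r,t$-paths for every $t\in T$. The case $k=1$ is the Steiner tree problem.

Nutov [13] gave an $O(k\log k)$-approximation algorithm. Cheriyan, Laekhanukit, Naves and Vetta [4] showed that a polynomial dependence on $k$ is unavoidable: for some $\epsilon>0$ there is no $O(k^\epsilon)$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. Their proof adapts a construction of Chakraborty, Chuzhoy and Khanna [3]. It attaches a clique to each constraint of a label cover instance and adds padding to block unwanted paths. That padding creates new unwanted paths, so a second round of padding is applied to all pairs of constraints within distance two in the line graph.

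Later work made the exponent explicit, under randomized reductions. Laekhanukit [8] obtained $1/10-o(1)$, Manurangsi [11] obtained $1/7-o(1)$, and Minzer and Zheng [12] obtained $1/5-o(1)$. These papers improve the label cover instance and keep the reduction of [4].

Two other reductions are related. Lando and Nutov [9] have a simple reduction from directed to undirected connectivity problems. It raises $k$ by the number of vertices, so it does not yield a $k^\epsilon$ bound from the known hardness of label cover. Liao, Chen, Laekhanukit and Zhang [10] use padding to prove hardness for the undirected problem in terms of $|T|$.

### 1.1 Definitions and notation.

Paths are *openly disjoint* if they are distinct and no two share an internal vertex. An edge $\{r,t\}$ counts as one $r,t$-path.

An instance of the *label cover* problem has a bipartite graph $G=(U,W,E)$. Each $u\in U$ has its own set of labels $A_u$, and each $w\in W$ has its own set of labels $B_w$. These sets are pairwise disjoint, and we write $A=\bigcup_u A_u$ and $B=\bigcup_w B_w$. Each edge $e=uw$ carries a nonempty constraint $\Pi_e\subseteq A_u\times B_w$.

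A set $F\subseteq A\cup B$ *covers* $e$ if it contains both labels of some pair in $\Pi_e$. It is a *cover* if it covers every edge. Each vertex $v$ has a weight $c(v)\ge0$, and each label of $v$ costs $c(v)$. The goal is to find a cheapest cover. Throughout, $\Delta$ is an upper bound on the degrees in $G$, and $R$ is an upper bound on the number of labels of a vertex.

### 1.2 Summary of our results.

Our main purpose is to reprove the theorem of [4], which we state as follows.

**Theorem 1.** *There is a constant $\epsilon>0$ such that the undirected rooted $k$-connectivity problem has no polynomial-time $O(k^\epsilon)$-approximation algorithm, unless $\mathrm{P}=\mathrm{NP}$. More precisely, for every constant $C>0$:*

*(a) For every sufficiently large fixed $k$, approximation within $Ck^\epsilon$ is NP-hard.*

*(b) Fix $0<\eta<1$, and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. Then there is no polynomial-time $Ck^\epsilon$-approximation even on instances with $N$ vertices and $k\ge 2^{\log^{1-\eta}N}$.*

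The two parts come from the usual two choices of the number of parallel repetitions. Our contribution is the reduction behind them.

**Theorem 2.** *Given a label cover instance and an integer $k\ge2(R+\Delta)$, one can construct an instance of undirected rooted $k$-connectivity, in time polynomial in $k$ and the input size, such that a solution of either instance converts in polynomial time to a solution of the other with the same cost.*

The reduction of [4] needs $k=O(\Delta^3R+\Delta^4)$; see [8, Theorem 1]. The smaller value in Theorem 2 improves on the exponent $1/5-o(1)$ of [12], which is the largest we know of.

**Corollary 3.** *For every sufficiently large fixed $k$, it is NP-hard under randomized reductions to approximate the undirected rooted $k$-connectivity problem within $\Omega(k^{1/4}/\sqrt{\log k})$.*

### 1.3 Our techniques.

Every constraint gets a terminal of degree exactly $k$. Each neighbor of the terminal must then lie on a path of its own, so these paths compete for the vertices one step further back. We take those vertices to be the labels, and we join every label to the root at no cost. One path can reach its neighbor of the terminal only through a paid edge from some label $b$. This displaces a second path, which must switch to a label $a$ compatible with $b$. That displaces a third path, which must use a paid edge belonging to $a$.

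Several ingredients are borrowed. Blocking paths by padding goes back to Kortsarz, Krauthgamer and Lee [6]. Terminals of degree $k$, and edges between nearby terminals, appear in [4]. Splitting a vertex into two ends of a free edge, so that rerouting can go in only one direction, is the idea of Lando and Nutov [9]. Auxiliary vertices private to a constraint are used in [10].

The new point is how these are combined. Labels are adjacent to the root and never to a terminal, so a label used by other constraints needs no blocking. The only vertices that need blocking are nearby terminals, and one edge suffices for each. Hence the padding never has to be padded in turn.

## 2 $k^\epsilon$-hardness of undirected rooted connectivity

This section proves Theorem 2 and then deduces Theorem 1.

### 2.1 The reduction.

Take a label cover instance and an integer $k\ge2(R+\Delta)$. We build a simple graph $\widehat G$. Its vertices are a root $r$, the vertices of $W$, the labels in $A\cup B$, and a twin $a'$ of each $a\in A$. In addition, for each edge $e=uw$ there is a terminal $t_e$ and a copy $b_e$ of each $b\in B_w$.

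There is one *paid* edge for each label:

- $\{r,a'\}$, of cost $c(u)$, for $a\in A_u$;
- $\{b,w\}$, of cost $c(w)$, for $b\in B_w$.

All other edges are *free*, that is, they have cost zero.

1. Join $r$ to every label and every terminal.
2. Join each $a\in A$ to $a'$. Join each $b_e$ to $b$, and to every $a$ with $(a,b)\in\Pi_e$.
3. For $e=uw$, join $t_e$ to $w$, to $a'$ for all $a\in A_u$, and to $b_e$ for all $b\in B_w$.
4. Join $t_e$ to $t_f$ whenever $e$ and $f$ are distinct edges of $G$ with a common end.

At this point $t_e$ has degree at most $2+2R+2(\Delta-1)\le k$. Raise its degree to exactly $k$ by adding new *filler* vertices, each joined by free edges to $r$ and $t_e$ only.

**Construction size:** The graph has $O(|A|+|B|+|W|+k|E|)$ vertices, and it is built in polynomial time.

**Completeness:** Given a cover $F$, take all free edges and the paid edges of the labels in $F$. This subgraph has the same cost as $F$. Fix $e=uw$, and choose $(a,b)\in\Pi_e$ with $a,b\in F$. The subgraph contains the three paths
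$$r,b,w,t_e\qquad\qquad r,a,b_e,t_e\qquad\qquad r,a',t_e .$$
It also contains the following paths, which use only free edges:

- $r,x,x',t_e$ for each $x\in A_u-\{a\}$;
- $r,y,y_e,t_e$ for each $y\in B_w-\{b\}$;
- $r,z,t_e$ for each terminal or filler $z$ adjacent to $t_e$;
- the edge $\{r,t_e\}$.

These paths are openly disjoint, and there is one for each of the $k$ neighbors of $t_e$. Thus the subgraph is feasible.

**Soundness:** Given a feasible subgraph $H$, let $F$ be the set of labels whose paid edges lie in $H$. Then $F$ and $H$ have the same cost. Fix $e=uw$ and $k$ openly disjoint $r,t_e$-paths in $H$. We show that $F$ covers $e$.

Since $t_e$ has degree $k$ in $\widehat G$, each neighbor $x\ne r$ of $t_e$ is the last internal vertex of one of these paths. Let $p(x)$ be the vertex preceding $x$ on that path. Disjointness has two consequences.

(i) The vertex $p(x)$ is not $t_e$. Nor is it a terminal adjacent to $t_e$, because such a terminal lies on a path of its own.

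(ii) No label equals $p(x)$ for two different vertices $x$.

By step 4, every terminal adjacent to $w$, to some $b_e$, or to some $a'$ with $a\in A_u$, is either $t_e$ or adjacent to $t_e$. So (i) leaves only the following possibilities.

| $x$ | possible values of $p(x)$ |
|---|---|
| $w$ | a label $b\in B_w$, by its paid edge |
| $b_e$, where $b\in B_w$ | $b$, or a label $a$ with $(a,b)\in\Pi_e$ |
| $a'$, where $a\in A_u$ | $a$, or $r$ by the paid edge of $a$ |

Let $b=p(w)$; by the first row, $b\in F$. By (ii), $p(b_e)\neq b$, so $p(b_e)$ is a label $a$ with $(a,b)\in\Pi_e$. By (ii) again, $p(a')\neq a$, so $p(a')=r$ and $a\in F$. Hence $F$ covers $e$. This proves Theorem 2. ∎

### 2.2 The label cover gap.

We use the following standard consequence of the PCP theorem [1, 2] and Raz's parallel repetition theorem [14]. The instance is the $\ell$-fold repetition of the clause–variable game of a MAX-3SAT(5) formula; see Feige [5, Section 2] or [15, Section 16.4]. An *assignment* is a set containing exactly one label of each vertex.

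**Theorem 4** ([1, 2, 5, 14]). *There is a constant $\gamma>0$ with the following property. Given an integer $\ell\geq1$ and a 3SAT formula $\phi$ of size $n$, one can construct, in deterministic time $n^{O(\ell)}$, a label cover instance with $\Delta=5^\ell$ and $R=7^\ell$ such that:*

- *if $\phi$ is satisfiable, then some assignment covers every edge;*
- *otherwise, every assignment covers at most a $2^{-\gamma\ell}$ fraction of the edges.*

Give each vertex $v$ the weight $c(v)=\deg_G(v)$. We pass from assignments to covers by the usual random choice of labels; compare [15, Section 16.4].

**Lemma 5.** *If $\phi$ is satisfiable, some cover has cost $2|E|$. Otherwise, every cover has cost at least $2^{\gamma\ell/2}\cdot2|E|$.*

*Proof.* For $F\subseteq A\cup B$ and $e=uw$, put $s_e=|F\cap A_u|+|F\cap B_w|$. The cost of $F$ is $\sum_e s_e$. An assignment has $s_e=2$ for all $e$, which gives the first claim.

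Now let $\phi$ be unsatisfiable, let $F$ be a cover, and let $s$ be the average of the numbers $s_e$. Independently for each vertex, choose one of its labels in $F$ uniformly at random; an isolated vertex gets any label. The resulting assignment covers $e=uw$ with probability at least
$$\frac1{|F\cap A_u|\cdot|F\cap B_w|}\ \ge\ \frac4{s_e^2}.$$
By convexity, the expected fraction of covered edges is at least $4/s^2$. Hence $4/s^2\le2^{-\gamma\ell}$, that is, $s\ge2\cdot2^{\gamma\ell/2}$. ∎

### 2.3 Proof of Theorem 1.

Put $\epsilon=\gamma/(4\log_27)$. Given $k\geq 28$, let $\ell$ be the largest integer with $4\cdot7^\ell\le k$. Then $k\ge2(7^\ell+5^\ell)$, so Theorem 2 applies to the instance of Theorem 4. By Lemma 5, the resulting rooted $k$-connectivity instance has optimum at most $2|E|$ if $\phi$ is satisfiable. Otherwise its optimum is at least $2|E|$ times
$$2^{\gamma\ell/2}=(7^\ell)^{2\epsilon}>(k/28)^{2\epsilon}.$$
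For large $k$ this factor exceeds $Ck^\epsilon$, and so a $Ck^\epsilon$-approximation decides whether $\phi$ is satisfiable.

If $k$ is fixed, then so is $\ell$, and the reduction runs in polynomial time. This proves (a), and with it the first sentence of the theorem.

For (b), take $\ell=\lceil\log^{1/\eta}n\rceil$ and $k=4\cdot7^\ell$. The reduction runs in time $n^{\mathrm{polylog}(n)}$. Its output has $N=n^{O(\ell)}$ vertices, so $\log N=O(\ell^{1+\eta})$. Therefore $\log^{1-\eta}N=O(\ell^{1-\eta^2})$, which is at most $\log k$ for large $n$. ∎

## 3 An explicit exponent and related problems

This section collects some consequences of the reduction. None of them is needed for Theorem 1.

### 3.1 An explicit exponent.

We replace Theorem 4 by the following result.

**Theorem 6** (Manurangsi [11, Theorem 1]). *For every integer $g>1$, it is NP-hard under randomized reductions to approximate the cheapest cover within a factor of $g$, on label cover instances with unit weights, $R=O(g^4\log^2g)$ and $\Delta=O(g\log g)$.*

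*Proof of Corollary 3.* Take $g=\lfloor\beta k^{1/4}/\sqrt{\log k}\rfloor$ for a small constant $\beta>0$. For large $k$, the instances of Theorem 6 have $2(R+\Delta)\le k$. Apply Theorem 2. ∎

### 3.2 Variants of the problem.

**Costs zero and one.** In our applications, each paid edge has a positive integer cost $c\le\Delta$ (after discarding isolated vertices of $G$). Replacing it by a path of $c$ edges of cost one leaves the optimum unchanged. So Theorem 1 and Corollary 3 hold when all costs are zero or one.

**Directed graphs.** Replace every edge of $\widehat G$ by two opposite arcs of the same cost. Ignoring directions turns a directed solution into an undirected one of no greater cost. Conversely, the paths in the completeness proof traverse paid edges only from $r$ to $a'$ and from $b$ to $w$. So the optimum is unchanged, and the same construction proves the $k^\epsilon$-hardness for directed graphs that [4] obtains by a separate reduction.

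**Subset connectivity.** In the subset $k$-connectivity problem, $k$ openly disjoint paths are required between every two terminals. Laekhanukit [7] gives an approximation-preserving reduction from the undirected rooted problem to this problem, with the same $k$. As in [4], the bound of Theorem 1(a) carries over, and so does Corollary 3.
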